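# SYNTHETIC FILTER: MATCHING THE BEST LINEAR ESTIMATOR OF A TREATMENT EFFECT IN LONG STATIONARY PANELS, WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** One unit is observed for $T_0$ periods before a treatment and $T_1$ periods after it, together with the predictions of $p$ learners. The effect is additive and settles after $m$ carryover periods. The best linear unbiased estimator of such an effect depends on the whole autocovariance structure of the panel. We show that its risk can be attained with no restriction on that structure. We assume only that the untreated increments are strictly stationary with finite second moments. The benchmark knows their law and uses $L$ periods before and $(1-\varepsilon)T_1$ periods after the treatment. Outside an event of probability $3\varepsilon$, one randomized estimator has mean squared error at most $1+6\varepsilon$ times that of the benchmark, up to a polynomially small ridge term. This requires $T_0$ to exceed $(m+1)(p+1)(L+T_1)$ by a factor polynomial in $1/\varepsilon$ and in logarithms. For $L\ge 2T_1$, $p\geq 1$ and a single carryover coefficient as the target, this requirement is necessary up to logarithms. We also give confidence intervals under the same assumptions. The results follow from a multiplicative regret bound that holds for individual sequences.

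**Keywords:** Synthetic Control, Carryover Effects, Generalized Least Squares, Regret, Long Memory.

## 1. Introduction

We study the effect of a policy on a single unit that is treated from some date onwards. The missing untreated outcomes can be reconstructed from two sources: other units, possibly processed by machine-learning methods, and the unit's own history. The right way to combine them depends on how the data are dependent over time. If prediction errors have short memory, one should compare long averages before and after the treatment. If they contain a random walk, the variance of that comparison diverges, and one should look only near the adoption date. Long memory, seasonality and lead–lag relations each call for other weights.

Viviano and Bradic (2019) proposed to let the data combine many learners. They prove consistency for the effect under stationarity and mixing, and a regret bound for one-step prediction. Their simulations suggest more, namely that an aggregate can estimate treatment effects at the rate of the best estimator in its class, and they leave this open (their Section 4.3.2). A prediction regret bound does not settle such a question. It is additive, whereas the best attainable variance of an effect estimate may be of order $1$, of order $1/T_1$, or far smaller. It also says nothing about how errors accumulate over the post-treatment period.

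We answer this question in their additive carryover model, with a new estimator and a large class of competitors. The class contains every linear unbiased combination of the outcome and of all $p$ learners, at all leads and lags in a window around the adoption date. The window has $L$ periods before that date and $(1-\varepsilon)T_1$ after it. Let $V$ be the smallest mean squared error in the class, including a ridge term that can be polynomially small. Our estimator, the *Synthetic Filter*, satisfies

$$\mathrm{MSE}_{3\varepsilon}(\hat\theta)\le(1+6\varepsilon)\,V \tag{1}$$

for every panel with strictly stationary, square-integrable increments, provided that

$$T_0\ \ge\ (m+1)(p+1)(L+T_1)\,(\ell/\varepsilon)^C. \tag{2}$$

Here $\mathrm{MSE}_{3\varepsilon}$ is the mean squared error after discarding an event of probability $3\varepsilon$, $\ell$ is a logarithmic factor and $C$ is universal. We assume no mixing, no ergodicity and no spectral density, and none of the learners needs to be correct.

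We also show that the product in (2) cannot be improved in general. With fewer pre-treatment periods, there are stationary panels on which the oracle is almost exact and every estimator errs by a polynomially larger amount.

The main difficulty is that placebo estimates at nearby dates overlap. The pre-treatment period contains only about $T_0/T_1$ disjoint placebo experiments, while the oracle has about $(p+1)(L+T_1)$ free weights. For bounded $m$ and $p$ and $L\asymp T_1$, condition (2) asks for only polylogarithmically many such experiments, although the number of weights is of order $T_1$. This is possible because the regressors are shifts of one another. Our main tool, Lemma A.3, is an elliptical potential inequality that uses this structure and saves a factor $T_1$.

### 1.1. Related work

Inference for Synthetic Control (Abadie et al., 2010) with long panels usually relies on weak dependence of suitable residuals; see Chernozhukov et al. (2018, 2021) and Viviano and Bradic (2019). Masini and Medeiros (2021) treat cointegrated data. Arkhangelsky et al. (2021) weight both units and periods in a factor model. Liu and Xu (2026) choose between matching and time-series extrapolation within a one-parameter family by cross-validation. These papers do not compare their estimators with the best linear estimator under unrestricted dependence.

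The closest assumption-free result is that of Chen (2023). He shows that Synthetic Control has small additive regret for the first post-treatment period, on average over adoption dates. Theorem 3.1 also aggregates over adoption dates. It is multiplicative, and it covers long post-treatment periods, carryover and arbitrary time weights.

Our model is an intervention model in the sense of Box and Tiao (1975), and our benchmark is generalized least squares (GLS). Classical feasible versions of GLS require a regular spectrum or an autoregressive representation (Hannan, 1963; Amemiya, 1973). Hidalgo and Robinson (2002) allow long memory of a specified form. To our knowledge, (1) is the first result that attains the GLS risk for an intervention effect with no condition on the dependence.

Adaptation to an unknown filter has been studied for signals observed in independent Gaussian noise (Juditsky and Nemirovski, 2009; Ostrovskii, 2024). In our problem the noise itself is arbitrary.

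Several ingredients come from elsewhere.

- Averaging filters over positions in a window goes back to Capon (1969) and appears in Ostrovskii (2024).
- Our estimating equations are related to the log-determinant heuristic of Fazel et al. (2003).
- The ordinary elliptical potential bound is in Lai and Wei (1982) and Cesa-Bianchi and Lugosi (2006). Combined with the usual reduction for delayed feedback (Weinberger and Ordentlich, 2002), it would put $T_1$ in place of $m+1$ in (2).
- Averaging over the training length to exploit stationarity is a device from universal prediction (Morvai et al., 1997).
- Our intervals adapt the update rule of Gibbs and Candès (2021).

### 1.2. Organization

Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2. Methodology

We observe the outcome $Y_t$ of the treated unit and predictions $f_{1t},\dots,f_{pt}$ for $t=0,\dots,T_0+T_1$. The unit is treated for $t>T_0$. Write $q=p+1$ and $d=m+1$, with $d\le T_1$.

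### 2.1. Potential outcomes

Let $Y_t(\mathbf 0)$ be the outcome had the unit never been treated. We use the additive carryover model in equation (2) of Viviano and Bradic (2019).

**Assumption 1.** The predictions are not affected by the treatment, and for some $\tau\in\mathbb R^d$,

$$Y_t=Y_t(\mathbf 0)+\sum_{s=1}^{d}\tau_s\,1\{t\ge T_0+s\}.$$

The vector $\tau$ may be random and may depend on the outcomes. When $d=T_1$, the path of effects is unrestricted.

Fix $\varepsilon\in(0,1/10]$ and set $H=\lceil(1-\varepsilon)T_1\rceil$. The estimand is

$$\theta=c^\top\tau,\qquad c\in\mathbb R^d\setminus\{0\},\quad c_s=0\ \text{ for } s>H.$$

If $d\le H$, the choice $c=(1,\dots,1)^\top$ gives the long-run effect. For any $d$, the choice $c_s=(H-s+1)_+/H$ gives the average effect over the first $H$ treated periods.

We work with increments, which removes unit fixed effects and any constant bias of a learner. Let

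$$x_t=\big(Y_t(\mathbf 0)-Y_{t-1}(\mathbf 0),\ f_{1t}-f_{1,t-1},\ \dots,\ f_{pt}-f_{p,t-1}\big)^\top\in\mathbb R^q .$$

The observed increment $x_t^{\rm obs}$ equals $x_t$, except that $\tau_s$ is added to its first coordinate at date $T_0+s$, for $s=1,\dots,d$.

### 2.2. The linear oracle

Fix $L\ge1$ and put $n=L+T_1$. A *filter* is a family $w=(w_s)_{-L<s\le H}$ of vectors in $\mathbb R^q$. Let $\mathcal W$ be the set of filters for which the first coordinate of $w_s$ equals $c_s$ for $1\le s\le\min(d,H)$. For $w\in\mathcal W$,

$$\sum_s w_s^\top x^{\rm obs}_{T_0+s}=\theta+e_w(T_0),\qquad e_w(t)=\sum_s w_s^\top x_{t+s}.$$

Thus $\mathcal W$ consists of the linear estimators on this window whose error does not depend on $\tau$. With any fixed choice of their weights on the window, it contains Difference-in-Differences, demeaned Synthetic Control, Synthetic Difference-in-Differences and the bias-corrected Synthetic Learner. It also contains GLS for every covariance model of the increments.

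### 2.3. Estimation and inference with the Synthetic Filter

The algorithm uses the last $N\le T_0$ pre-treatment periods, a ridge parameter $\lambda>0$ and a range parameter $R\ge2$. The range parameter enters the sample size only through its logarithm. Set

$$\ell=\lceil\log_2(RN)\rceil,\quad g=\Big\lfloor\frac{\varepsilon^2T_1}{10\ell}\Big\rfloor,\quad b=\Big\lfloor\frac{\varepsilon T_1}{4}\Big\rfloor+1,\quad \xi=\frac{dqn}{N},\quad \rho=\frac{\sqrt\xi\,T_1}{qn},$$

and $H_l=H+b-1+lg$ for $0\le l\le\ell$. For an integer $S$, let $E(S)$ be the element of $\{H,\dots,H+b-1\}$ for which $b$ divides $S+E(S)$. The admissible training lengths are

$$\mathcal S=\{S:\ T_1\le S\le N-n,\ \ E(S)\ge H+2g\}.$$

#### 2.3.1. Estimation

Given $S\in\mathcal S$, relabel time so that the last untreated date is $S$. Define the windows and their Gram matrices by

$$z_t=(x_t^\top,x_{t-1}^\top,\dots,x_{t-n+1}^\top)^\top\in\mathbb R^{qn},\qquad G_t=\lambda I+\sum_{u=1}^t z_uz_u^\top .$$

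These are observed for $t\le S$. For $1\le j\le T_1$ we observe $z_{S+j}+U_j\tau$, where $U_j$ is a known $qn\times d$ matrix. If $s\le j$, its column $s$ is the unit vector of the treated outcome at lag $j-s$. Otherwise that column is zero.

For a candidate $a\in\mathbb R^d$, impute the untreated data by

$$z_{S+j}(a)=z_{S+j}+U_j(\tau-a),\qquad G_{S,E}(a)=G_S+\sum_{j=1}^E z_{S+j}(a)z_{S+j}(a)^\top .$$

A *pair* $(\mathcal J,E)$ consists of a horizon $E\le T_1$ and a set $\mathcal J\subseteq\{1,\dots,E\}$. Each pair has a score and two information matrices:

$$\Psi(a)=\sum_{j\in\mathcal J}U_j^\top G_{S,E}(a)^{-1}z_{S+j}(a),\qquad \mathcal I(a)=\sum_{j\in\mathcal J}U_j^\top G_{S,E}(a)^{-1}U_j,\qquad \mathcal I_t=\sum_{j\in\mathcal J}U_j^\top G_t^{-1}U_j. \tag{3}$$

These vanish outside the first $\min(d,\max\mathcal J)$ coordinates. The matrices are positive definite on those coordinates, and inverses are taken there. We use two kinds of pairs:

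- the *pilot pairs* $(\{1,\dots,H_l\},\,H_{l+1})$ for $0\le l<\ell$;
- the *final pair* $(\{H,\dots,H+g\},\,E(S))$.

**Algorithm 1** (Synthetic Filter)

1. Draw $S$ uniformly from $\mathcal S$, independently of the data. Let $a^\circ\in\mathbb R^d$ contain the first $d$ post-treatment increments of $Y$.
2. Let $\mathcal C$ be the set of $a$ with $\|a-a^\circ\|^2\le R\lambda$ such that, for every pilot pair,
$$\mathcal I(a)\succeq\tfrac12\mathcal I_S\qquad\text{and}\qquad\Psi(a)^\top\mathcal I_S^{-1}\Psi(a)\le\rho .$$
If $\mathcal C$ is empty, return $c^\top a^\circ$.
3. For the final pair, put $\gamma_S=\mathcal I_S^{-1}c$. Let $\hat a$ be the lexicographically smallest maximizer of $\gamma_S^\top\mathcal I(a)\gamma_S$ over the compact set $\mathcal C$.
4. Return $\hat\theta=c^\top\hat a+\gamma_S^\top\Psi(\hat a)$, computed with the final pair.

Step 2 retains the effects under which the imputed series is a plausible continuation of its past. Step 4 is one Newton correction. The Gram matrices include the imputed post-treatment windows. The filter can therefore suppress a disturbance that first appears near the adoption date.

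Shifting $\tau$ shifts $\mathcal C$ and $\hat a$ by the same vector. Hence the error $\hat\theta-\theta$ depends only on $S$ and the untreated increments. We denote it by $e(S)$.

#### 2.3.2. From estimation to confidence intervals

At a placebo date in the pre-treatment period the true effect is zero, so the error is observed. We use these errors to calibrate an interval of nominal level $1-\alpha$, where $\alpha\in(0,1)$.

**Algorithm 2** (Placebo interval)

1. Set $N=\lfloor T_0/2\rfloor$ and $K=\lfloor N/T_1\rfloor$. With one draw of $S$, run Algorithm 1 at the dates $T_0-iT_1$ for $0\le i\le K$. Call the outputs $\hat\theta_i$, and write $\hat\theta=\hat\theta_0$.
2. Set $r_{\min}=\|c\|\sqrt{\lambda/N}$ and $r_{\max}=RNr_{\min}$. Draw $i^*$ uniformly from $\{0,\dots,K\}$, independently of everything else, and start from $r=r_{\min}$.
3. For $i=i^*,i^*-1,\dots,1$, replace $r$ by $r\exp\big\{\varepsilon\big(1\{r\le r_{\max},\,|\hat\theta_i|>r\}-\alpha\big)\big\}$.
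4. Return $\hat\theta\pm\hat r$, where $\hat r=r$ if $r\le r_{\max}$ and $\hat r=\infty$ otherwise.

### 2.4. Which learners?

Our only probabilistic assumption is the following.

**Assumption 2.** The process $(x_t)_{t\in\mathbb Z}$ is strictly stationary, and $\mathbb E\|x_0\|^2<\infty$.

The predictions may be the outcomes of the control units themselves. Assumption 2 then allows drifts and unit roots, with or without cointegration.

They may also come from Random Forests or Neural Networks. Let $X_t$ collect the controls and covariates, and suppose that $(Y_t(\mathbf 0),X_t)$ is stationary. At each date $t$, train any algorithm on a window of fixed length ending at $t-T_1$, and evaluate it at $X_t$. No treated outcome enters the training, and the predictions are jointly stationary with the outcome. If they and the outcome are square-integrable, Assumption 2 holds. The training and evaluation samples need not be even approximately independent.

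## 3. Theoretical Analysis

Assumption 1 is in force throughout. For a universal constant $C$, the upper bounds require

$$N\ \ge\ dqn\,(\ell/\varepsilon)^C. \tag{4}$$

### 3.1. Regret for treatment effects

The first result concerns a fixed sequence of untreated increments. It compares errors across the dates at which the treatment could have started.

**Theorem 3.1.** *Assume (4). Let $x_{2-n},\dots,x_N$ be any sequence with $\sum_{t=1}^N\|z_t\|^2\le(R-1)\lambda$. Then $|\mathcal S|\ge(1-2\varepsilon)N$, and there is a set $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S\setminus\mathcal S'|\le\varepsilon N$ such that*

$$\sum_{S\in\mathcal S'}e(S)^2\ \le\ (1+\varepsilon)\min_{w\in\mathcal W}\Big\{\sum_{t=1-T_1}^{N-H}e_w(t)^2+\lambda\|w\|^2\Big\}.$$

The competitor is chosen in hindsight, with knowledge of all untreated outcomes. The bound is multiplicative, so it remains informative when the competitor is very accurate.

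### 3.2. Efficiency without mixing

We now return to a deterministic adoption date. The oracle risk is

$$V=\min_{w\in\mathcal W}\Big\{\mathbb E\,e_w(0)^2+\frac{\lambda\|w\|^2}{N}\Big\}.$$

Let $Q$ be the quantile function of $|\hat\theta-\theta|$. The trimmed mean squared error is $\mathrm{MSE}_\eta(\hat\theta)=\int_0^{1-\eta}Q(u)^2\,du$.

**Theorem 3.2.** *Let Assumption 2 and (4) hold, and let $R\ge1+Nn\,\mathbb E\|x_0\|^2/(\varepsilon\lambda)$. Then*

$$\mathrm{MSE}_{3\varepsilon}(\hat\theta)\le(1+6\varepsilon)V .$$

*In particular, $\mathbb P(|\hat\theta-\theta|>u\sqrt V)\le3\varepsilon+(1+6\varepsilon)/u^2$ for all $u>0$.*

The tuning requires almost no knowledge of the process. For example, $\lambda=N^{-10}$ and $R=N^{13}$ work whenever $\mathbb E\|x_0\|^2\le N$, and they give $\ell=O(\log N)$. If the smallest eigenvalue of $\mathbb E z_0z_0^\top$ is at least $\lambda$, the ridge term changes $V$ by a factor of at most $1+1/N$.

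For Gaussian data with known covariance, GLS is minimax among all estimators, linear or not. Let $\hat\theta_{\rm GLS}$ be the GLS estimator based on all $T_0+T_1$ increments, and let $V^*$ be its variance.

**Corollary 3.3.** *Consider a sequence of problems satisfying the conditions of Theorem 3.2, with $\varepsilon\to0$ and $(x_t)$ centered Gaussian. If $V^*>0$ and $V/V^*\to1$, then*

$$\hat\theta-\hat\theta_{\rm GLS}=o_p(\sqrt{V^*})\qquad\text{and}\qquad(\hat\theta-\theta)/\sqrt{V^*}\rightsquigarrow\mathcal N(0,1).$$

The condition $V/V^*\to1$ says that the oracle's window holds almost all of the information. Appendix B.2 verifies it for the long-run effect in the classical short-memory case.

### 3.3. Confidence intervals

**Theorem 3.4.** *Under the conditions of Theorem 3.2 with $N=\lfloor T_0/2\rfloor$, Algorithm 2 satisfies*

$$\mathbb P(|\hat\theta-\theta|\le\hat r)\ge1-\alpha-\varepsilon,$$

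*and, for $1\le u\le N$,*

$$\mathbb P\big(\hat r>e^{2\varepsilon}u\sqrt V\big)\le\frac1\alpha\Big(3\varepsilon+\frac{1+6\varepsilon}{u^2}\Big).$$

For $\varepsilon\ll\alpha$, the interval therefore has nearly nominal coverage and length of the oracle order $\sqrt V$. Neither a limit law nor a convergence rate has to be known.

### 3.4. How long must the pre-treatment period be?

**Theorem 3.5.** *Let $p\ge1$, $d\le H$, $L\ge2d$ and $\sigma\in(0,1]$. Put $\nu=\lceil\log_2(4pL^2/\sigma)\rceil$ and $\theta=\tau_{\lceil d/2\rceil}$. Suppose that*

$$T_0+T_1\le pL\max\Big\{1,\frac{d}{16\nu}\Big\}.$$

*Then for every estimator $\tilde\theta$, possibly randomized, there are a vector $\tau$ and a stationary process with $\mathbb E\|x_0\|^2\le22pL$ such that:*

*(a) some $w\in\mathcal W$ has $\mathbb E\,e_w(0)^2=\sigma^2$ and $\|w\|^2\le11pL$;*

*(b) $\mathbb P\big(|\tilde\theta-\theta|\ge1/(28\sqrt d)\big)\ge1/2$.*

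Take $\sigma$ and $\lambda$ to be large negative powers of $pL$. Then $\nu$ is logarithmic, and the error in (b) exceeds $\sqrt V$ by an arbitrarily large power of $pL$. Hence, for $L\ge2T_1$, the pre-treatment length needed to match the oracle for this estimand is $(m+1)\,p\,L$, up to logarithmic factors. In particular, the cost of carryover and the cost of learning the weights multiply.

## 4. Discussion

With a long pre-treatment period, assumptions on temporal dependence are not needed to match the best linear estimator of an additive treatment effect. Stationarity of the increments is enough.

The result has several limits. The estimator is randomized, and the risk bound excludes an event of small probability. The constants are large and have not been optimized. Step 3 of Algorithm 1 is a nonconvex search in $m+1$ dimensions, and we make no claim about its cost for large $m$ or its performance in short panels. When $T_0$ and $T_1$ are comparable, (4) forces one to use only part of the post-treatment period. Spillovers onto the learners are excluded.

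Theorem 3.5 concerns a single carryover coefficient. We do not know whether the factor $m+1$ is also necessary for the long-run effect.

# Supplementary Materials

## Appendix A. Theorem 3.1

### A.1 Definitions

We write $A\lesssim B$ if $A\le(\ell/\varepsilon)^{C'}B$ for a universal $C'$ that does not depend on the constant $C$ in (4). For matrices the inequality is in the positive semidefinite order. Since $\ell/\varepsilon\ge10$, this notation absorbs universal constants. By (4), $\xi\le(\varepsilon/\ell)^C$, and we choose $C$ last. We write $\|v\|_A^2=v^*Av$, and $\|\cdot\|_F$ is the Frobenius norm.

Rescale the data so that $\lambda=1$. Then $I\preceq G_t\preceq RI$ for $t\le N$. The definitions in Section 2.3 give

$$2g\le\varepsilon b,\qquad b\le H,\qquad H_\ell\le T_1,\qquad T_1\lesssim g+1,\qquad \frac{T_1}{N}\le\rho=\frac{dT_1}{N\sqrt\xi}\le\sqrt\xi. \tag{5}$$

Among any $b$ consecutive dates, $2g$ violate $E(S)\ge H+2g$. Hence $|\mathcal S|\ge(1-\varepsilon)(N-3n)\ge(1-2\varepsilon)N$.

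Sums over $S$ run over $T_1\le S\le N-n$ unless stated otherwise. For a pilot or final pair, put $J=\max\mathcal J$. Then $J+g\le E\le T_1$, where for the final pair we take $S\in\mathcal S$. Define positive semidefinite matrices $\mathcal L_S$ and $\mathcal D_S$ by

$$\gamma^\top\mathcal L_S\gamma=\Big\|G_S^{-1/2}\Big(\sum_{j\in\mathcal J}U_j\gamma\,z_{S+j}^\top\Big)G_{S+J+g}^{-1/2}\Big\|_F^2,\qquad \mathcal D_S=\mathcal I_S-\mathcal I_{S+T_1}.$$

Write $\Psi_S=\Psi(\tau)$ for the score at the true effect. Since $\mathcal I(\tau)=\mathcal I_{S+E}$,

$$0\preceq\mathcal I_S-\mathcal I(\tau)\preceq\mathcal D_S. \tag{6}$$

We use two elementary facts. First, for $0\prec A\preceq B$,

$$B^{-1}(B-A)B^{-1}\preceq A^{-1}-B^{-1}, \tag{7}$$

because the difference of the two sides is $(A^{-1}-B^{-1})A(A^{-1}-B^{-1})$.

Second, let $\phi_{\kappa,\nu}$ be the $\nu$-fold convolution of the uniform distribution on $\{0,\dots,\kappa-1\}$. It is supported on $\{0,\dots,\nu(\kappa-1)\}$. Its Fourier transform is bounded in modulus by $\min\{1,(\pi/(\kappa|\omega|))^\nu\}$ on $[-\pi,\pi]$. Thus

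$$|\hat\phi_{\kappa,\nu}(\omega)|\le2^{-\nu}\qquad\text{for }2\pi/\kappa\le|\omega|\le\pi. \tag{8}$$

### A.2 Auxiliary Lemmas

The first lemma linearizes the score at every candidate, however far it is from the truth.

**Lemma A.1.** *For a pilot or final pair, all $a,\gamma\in\mathbb R^d$ and $\delta=\tau-a$,*

$$\big|\gamma^\top\big(\Psi(a)-\Psi_S-\mathcal I(a)\delta\big)\big|\le2\,(\gamma^\top\mathcal L_S\gamma)^{1/2}\Big(\sum_{j=1}^E\|U_j\delta\|^2_{G_S^{-1}}\Big)^{1/2}.$$

*Proof.* Let $Z$, $\Delta$ and $\Gamma$ be the matrices whose $j$th rows, for $1\le j\le E$, are $z_{S+j}^\top$, $(U_j\delta)^\top$ and $1\{j\in\mathcal J\}(U_j\gamma)^\top$. Put

$$\tilde Z=Z+\Delta,\qquad A=(G_S+Z^\top Z)^{-1},\qquad \tilde A=(G_S+\tilde Z^\top\tilde Z)^{-1}.$$

The quantity inside the absolute value is $\operatorname{tr}(\Gamma(\tilde A-A)Z^\top)$. Since $\tilde A-A=-\tilde A(\tilde Z^\top\Delta+\Delta^\top Z)A$, its modulus is at most

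$$\|\tilde A^{1/2}\Gamma^\top ZA^{1/2}\|_F\ \cdot\ \|\tilde A^{1/2}(\tilde Z^\top\Delta+\Delta^\top Z)A^{1/2}\|_F .$$

The first factor is at most $(\gamma^\top\mathcal L_S\gamma)^{1/2}$, because $\tilde A\preceq G_S^{-1}$ and $A\preceq G_{S+J+g}^{-1}$. The matrices $\tilde Z\tilde A^{1/2}$ and $ZA^{1/2}$ have operator norm at most one. So the second factor is at most $\|\Delta A^{1/2}\|_F+\|\Delta\tilde A^{1/2}\|_F\le2\|\Delta G_S^{-1/2}\|_F$. $\square$

The next lemma handles weights that change with the date. Part (b) uses the dyadic argument of Rademacher and Menshov.

**Lemma A.2.** *Let $A_1\succeq\dots\succeq A_M\succ0$ and $W_1,\dots,W_M\succeq0$ be $D\times D$ matrices. Suppose that $\sum_{i\ge k}W_i\preceq BA_k$ for all $k$, where $B$ is a scalar. Then:*

*(a) $\sum_i\operatorname{tr}(A_i^{-1}W_i)\le B\,(D+\log\det A_1-\log\det A_M)$;*

*(b) for any vector $v$, the vectors $u_i=A_i^{-1}v$ satisfy $\sum_iu_i^\top W_iu_i\le B(1+\log_2M)^2\,v^\top A_M^{-1}v$.*

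*Proof.* (a) Set $A_0^{-1}=0$ and write $A_i^{-1}=\sum_{k\le i}(A_k^{-1}-A_{k-1}^{-1})$, a sum of positive semidefinite terms. Exchanging sums bounds the left side by $B\sum_k\operatorname{tr}(I-A_{k-1}^{-1}A_k)$. The first term is $D$. By $1-y\le-\log y$, the $k$th term for $k\ge2$ is at most $\log\det A_{k-1}-\log\det A_k$.

(b) Put $v_i=v^\top A_i^{-1}v$, $u_0=0$ and $v_0=0$. For $h\le k$,

$$\|u_k-u_h\|_{A_k}^2=v_k-2v_h+u_h^\top A_ku_h\le v_k-v_h. \tag{9}$$

Let $i_s=2^s\lfloor i/2^s\rfloor$. Then $u_i=\sum_{s=0}^{\lfloor\log_2M\rfloor}(u_{i_s}-u_{i_{s+1}})$. Fix $s$. A nonzero term has $i_s=k$ for an odd multiple $k$ of $2^s$, and then $i_{s+1}=k-2^s$ and $i\ge k$. Summing over such $k$,

$$\sum_i\|u_{i_s}-u_{i_{s+1}}\|_{W_i}^2\le B\sum_k\|u_k-u_{k-2^s}\|^2_{A_k}\le B\sum_k(v_k-v_{k-2^s})\le Bv_M .$$

Minkowski's inequality over $s$ completes the proof. $\square$

The following lemma is the key step. For general vectors $z_t$, the Cauchy–Schwarz inequality and the usual potential bound would give an extra factor $J$. That factor disappears for lagged windows, because at each frequency they span a space of small numerical dimension.

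**Lemma A.3** (Filtered elliptical potential). *If $J\ge1$ and $J+g\le T_1$, then for every $v\in\mathbb R^J$,*

$$\sum_S\Big\|\sum_{j=1}^Jv_jz_{S+j}\Big\|^2_{G_{S+J+g}^{-1}}\ \lesssim\ qn\,\|v\|^2 .$$

*Proof. Step 1: reduction to one frequency.* Put $h=\lfloor g/2\rfloor$, $\nu=4\ell+6$ and $\kappa=\lfloor h/\nu\rfloor+1$. Then $\phi=\phi_{\kappa,\nu}$ is supported in $\{0,\dots,h\}$, and $T_1\lesssim h+1\lesssim\kappa$.

Split the range of $S$ into blocks of $h+1$ consecutive dates, with first dates $s_1<s_2<\dots$; the last block may be shorter. Let $\chi_k$ be the convolution of $\phi$ with the indicator of $[s_k+1-h,\ s_k+h+J]$. Then $0\le\chi_k\le1$, and $\chi_k(S+j)=1$ whenever $S$ is in block $k$ and $1\le j\le J$. Also, $\chi_k$ vanishes outside

$$O_k=[s_k+1-h,\ s_k+2h+J]\subseteq[1,N],$$

an interval of at most $2T_1$ dates. Define

$$F_k=G_{s_k+2h+J},\qquad Z_k(\omega)=\sum_u\chi_k(u)e^{\mathrm i\omega u}z_u .$$

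For $S$ in block $k$ we have $G_{S+J+g}\succeq F_k$. Insert the factors $\chi_k(S+j)$, extend the sum to all $S\in\mathbb Z$, and apply Parseval's identity. The contribution of block $k$ is then at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}|\hat v(\omega)|^2\,\|Z_k(\omega)\|^2_{F_k^{-1}}\,d\omega .$$

It therefore suffices to show that $\sum_k\|Z_k(\omega)\|^2_{F_k^{-1}}\lesssim qn$ for each $\omega$. Fix $\omega$.

*Step 2: a potential at that frequency.* By Cauchy–Schwarz, $Z_kZ_k^*\preceq2T_1\sum_{u\in O_k}z_uz_u^\top$. Each date lies in at most $1+2T_1/(h+1)$ of the intervals $O_k$. Put

$$\mu=2T_1\Big(1+\frac{2T_1}{h+1}\Big)\lesssim T_1,\qquad y_k=\frac{Z_k}{\sqrt\mu},\qquad P_k=I+\sum_{k'\le k}y_{k'}y_{k'}^* .$$

Then $P_k\preceq F_k$. Moreover, $y_k^*P_k^{-1}y_k=1-\det P_{k-1}/\det P_k\le\log(\det P_k/\det P_{k-1})$. With $P$ the last of the matrices $P_k$, we obtain

$$\sum_k\|Z_k\|^2_{F_k^{-1}}\le\mu\log\det P. \tag{10}$$

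*Step 3: the numerical rank of $P-I$.* For $0\le j<n$, the component of $Z_k$ at lag $j$ is

$$\sum_t\chi_k(t+j)\,e^{\mathrm i\omega(t+j)}x_t .$$

We let $t$ run over $[\min O_k-n+1,\ \max O_k]$, a range that does not depend on $j$. All values of $t+j$ lie in one interval of $M=4n$ dates containing $O_k$. On that interval, expand

$$\chi_k(u)=\sum_{-M/2<l\le M/2}\beta_{kl}\,e^{2\pi\mathrm ilu/M},\qquad|\beta_{kl}|\le|\hat\phi(2\pi l/M)| .$$

The terms with $|l|<M/\kappa$ contribute a vector in the subspace

$$\mathcal U=\operatorname{span}\Big\{\big(e^{\mathrm i(\omega+2\pi l/M)j}\,y\big)_{0\le j<n}\ :\ y\in\mathbb C^q,\ |l|<M/\kappa\Big\}.$$

This subspace does not depend on $k$, and $\dim\mathcal U\le q(1+2M/\kappa)\lesssim qn/T_1$.

By (8), the other terms change each value of $\chi_k$ by at most $M2^{-\nu}$. Since $\|x_t\|^2\le R$, we get $\operatorname{dist}(Z_k,\mathcal U)^2\le M^54^{-\nu}R$. There are at most $N$ blocks and $M\le4N$, so the choice of $\nu$ gives $\sum_k\operatorname{dist}(y_k,\mathcal U)^2\le1$.

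Consequently, the eigenvalues of $P-I$ other than the largest $\dim\mathcal U$ sum to at most one. All eigenvalues of $P$ are at most $R$. Hence $\log\det P\le\dim\mathcal U\cdot\log R+1\lesssim qn/T_1$. Together with (10), this proves the lemma. $\square$

**Lemma A.4.** *For every pilot or final pair and every $S_0\in[T_1,N-n]$,*

$$\sum_{S\ge S_0}(\mathcal L_S+\mathcal D_S)\lesssim qn\,\mathcal I_{S_0}.$$

*For every pilot pair, also $\sum_{S\ge S_0}\Psi_S\Psi_S^\top\lesssim T_1\,\mathcal I_{S_0}$.*

*Proof.* For $S\ge S_0$, replacing $G_S$ by $G_{S_0}$ in the definition of $\mathcal L_S$ can only increase it. After this replacement, row $i$ of the matrix inside the Frobenius norm is $\sum_jv_j^{(i)}z_{S+j}^\top G_{S+J+g}^{-1/2}$, where

$$v^{(i)}_j=1\{j\in\mathcal J\}\,(G_{S_0}^{-1/2}U_j\gamma)_i .$$

These coefficients do not depend on $S$, and $\sum_i\|v^{(i)}\|^2=\gamma^\top\mathcal I_{S_0}\gamma$. Lemma A.3, applied to each row, gives the bound for $\mathcal L_S$. Telescoping gives $\sum_{S\ge S_0}\mathcal D_S\preceq T_1\mathcal I_{S_0}$.

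For a pilot pair, $E$ does not depend on $S$, and

$$(\gamma^\top\Psi_S)^2\le T_1\sum_{j\in\mathcal J}\big(z_{S+j}^\top G_{S+E}^{-1}U_j\gamma\big)^2 .$$

Fix $j$. For every $S'\geq S_0$ we have $\sum_{S_0\le S\le S'}z_{S+j}z_{S+j}^\top\preceq G_{S'+E}$. Apply Lemma A.2(b) with $B=1$ to the matrices $G_{S+E}$, listed in decreasing order of $S$. This gives

$$\sum_{S\ge S_0}\big(z_{S+j}^\top G_{S+E}^{-1}U_j\gamma\big)^2\le(1+\log_2N)^2\,\|U_j\gamma\|^2_{G_{S_0}^{-1}} .$$

Summing over $j$ completes the proof. $\square$

### A.3 Proof of the theorem

*Step 1: the score of the final pair.* In this step all quantities refer to the final pair. For $S\in\mathcal S$, let $t(S)=S+E(S)$, which is a multiple of $b$. The windows $z_{S+j}$ with $j\in\mathcal J$ have their dates in $(t(S)-b,\ t(S)]$, and $S\le t(S)-b\le S+T_1$.

Fix a value $t$ of $t(S)$ and a vector $u$. By Cauchy–Schwarz and (7),

$$\sum_{S\in\mathcal S:\,t(S)=t}(u^\top\Psi_S)^2\le(g+1)\sum_{j\in\mathcal J}u^\top U_j^\top G_t^{-1}(G_t-G_{t-b})G_t^{-1}U_ju\le(g+1)\,u^\top(\mathcal I_{t-b}-\mathcal I_t)u. \tag{11}$$

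Let $\gamma_t=\mathcal I_t^{-1}c$ and $v_t=c^\top\mathcal I_t^{-1}c$, so that $v_t$ is nondecreasing. Take $u=\gamma_{t-b}$ in (11). By (7), the right side is then at most $(g+1)(v_t-v_{t-b})$. Summing over $t$,

$$\sum_{S\in\mathcal S}\big(\gamma_{t(S)-b}^\top\Psi_S\big)^2\le(g+1)v_N. \tag{12}$$

For every pair, any two of the matrices $\mathcal I_t$ are within a factor $R$ of each other. Their log-determinants thus differ by at most $d\log R$. Taking the trace of the matrix inequality (11) against $\mathcal I_{t-b}^{-1}$ and using $1-y\le-\log y$ gives

$$\sum_{S\in\mathcal S}\Psi_S^\top\mathcal I_{t(S)-b}^{-1}\Psi_S\le(g+1)\,d\log R\lesssim dT_1. \tag{13}$$

*Step 2: good dates.* For each pilot pair, Lemmas A.4 and A.2(a) give

$$\sum_S\operatorname{tr}\big(\mathcal I_S^{-1}(\mathcal L_S+\mathcal D_S)\big)\lesssim dqn,\qquad\sum_S\Psi_S^\top\mathcal I_S^{-1}\Psi_S\lesssim dT_1. \tag{14}$$

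Let $\mathcal S'$ be the set of $S\in\mathcal S$ such that:

- (i) $\operatorname{tr}(\mathcal I_S^{-1}(\mathcal L_S+\mathcal D_S))\le\sqrt\xi$ and $\Psi_S^\top\mathcal I_S^{-1}\Psi_S\le\rho$ for every pilot pair;
- (ii) $\Psi_S^\top\mathcal I_{t(S)-b}^{-1}\Psi_S\le\rho$ for the final pair.

We have $dqn/\sqrt\xi=dT_1/\rho=\sqrt\xi N$. So (13), (14) and Markov's inequality give $|\mathcal S\setminus\mathcal S'|\lesssim\sqrt\xi N$. This is at most $\varepsilon N$ for large $C$.

*Step 3: the pilot region contains the truth and is small.* Let $S\in\mathcal S'$, and take $C$ large enough that $\xi^{1/4}\le1/16$. The entries of $a^\circ-\tau$ are untreated increments, so $\|a^\circ-\tau\|^2\le R$. By (6) and (i), $\tau\in\mathcal C$.

Let $a\in\mathcal C$ and $\delta=\tau-a$. Define the nondecreasing sequence

$$s_l=\Big(\sum_{j=1}^{H_l}\|U_j\delta\|^2_{G_S^{-1}}\Big)^{1/2},\qquad0\le l\le\ell .$$

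We claim that

$$s_0\le8\sqrt\rho. \tag{15}$$

We may assume $s_0^2>\rho\ge T_1/N$. Since $s_\ell^2\le T_1\|\delta\|^2\le4RT_1$ and $4^\ell\ge4RN$, some $l<\ell$ satisfies $s_{l+1}\le2s_l$.

Consider pilot pair $l$. For it, $\delta^\top\mathcal I_S\delta=s_l^2$, and (i) gives $\delta^\top\mathcal L_S\delta\le\sqrt\xi\,s_l^2$. The definition of $\mathcal C$ and Lemma A.1 with $\gamma=\delta$ yield

$$\tfrac12s_l^2\le\delta^\top\mathcal I(a)\delta\le|\delta^\top\Psi(a)|+|\delta^\top\Psi_S|+2\xi^{1/4}s_ls_{l+1}\le2\sqrt\rho\,s_l+\tfrac14s_l^2 .$$

Hence $s_0\le s_l\le8\sqrt\rho$.

*Step 4: the Newton correction.* From now on all quantities refer to the final pair. Let $S\in\mathcal S'$ and $\delta=\tau-\hat a$. Since $c_s=0$ for $s>H$, we have $c=\mathcal I_S\gamma_S$. Therefore

$$e(S)=\gamma_{t(S)-b}^\top\Psi_S+r_1(S)+r_2(S)+r_3(S),$$

where

$$r_1=\gamma_S^\top\big(\Psi(\hat a)-\Psi_S-\mathcal I(\hat a)\delta\big),\qquad r_2=-\gamma_S^\top\big(\mathcal I_S-\mathcal I(\hat a)\big)\delta,\qquad r_3=(\gamma_S-\gamma_{t(S)-b})^\top\Psi_S .$$

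As $E(S)\le H_0$, Lemma A.1 and (15) give $r_1^2\le256\rho\,\gamma_S^\top\mathcal L_S\gamma_S$.

Next, $0\preceq\mathcal I_S-\mathcal I(\hat a)\preceq\mathcal I_S$ and $\delta^\top\mathcal I_S\delta\le s_0^2\le64\rho$. Because $\tau\in\mathcal C$, the choice of $\hat a$ and (6) give

$$\gamma_S^\top(\mathcal I_S-\mathcal I(\hat a))\gamma_S\le\gamma_S^\top(\mathcal I_S-\mathcal I(\tau))\gamma_S\le\gamma_S^\top\mathcal D_S\gamma_S .$$

By Cauchy–Schwarz, $r_2^2\le64\rho\,\gamma_S^\top\mathcal D_S\gamma_S$. Lemmas A.4 and A.2(b) now yield

$$\sum_{S\in\mathcal S'}(r_1^2+r_2^2)\lesssim\rho\,qn\,v_N=\sqrt\xi\,T_1v_N .$$

By (ii) and (9), $r_3^2\le\rho\,(v_{t(S)-b}-v_S)\le\rho\,(v_{S+T_1}-v_S)$. Hence $\sum_{S\in\mathcal S'}r_3^2\le\rho T_1v_N\le\sqrt\xi\,T_1v_N$.

Combine these bounds with (12) by Minkowski's inequality, and recall that $T_1\lesssim g+1$. For large $C$ we obtain

$$\sum_{S\in\mathcal S'}e(S)^2\le(1+\varepsilon)(g+1)v_N. \tag{16}$$

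*Step 5: comparison with a filter.* Let $w\in\mathcal W$ and $j\in\mathcal J$. Since $H\le j\le T_1$, placing $w_s$ at lag $j-s$ defines a vector $w^{(j)}\in\mathbb R^{qn}$. It satisfies

$$w^{(j)\top}z_t=e_w(t-j),\qquad U_j^\top w^{(j)}=c,\qquad\|w^{(j)}\|=\|w\| .$$

By Cauchy–Schwarz,

$$(g+1)v_N=\sum_{j\in\mathcal J}(U_j\gamma_N)^\top w^{(j)}\le v_N^{1/2}\Big(\sum_{j\in\mathcal J}\|w^{(j)}\|_{G_N}^2\Big)^{1/2}.$$

Thus

$$(g+1)v_N\le\max_{j\in\mathcal J}\|w^{(j)}\|^2_{G_N}\le\|w\|^2+\sum_{t=1-T_1}^{N-H}e_w(t)^2 .$$

Together with (16), this proves Theorem 3.1. $\square$

## Appendix B. Proofs of the results in Sections 3.2–3.4

### B.1 Proof of Theorem 3.2

For each $S$, the error is a fixed measurable function of the relabeled increments $x_{2-n},\dots,x_{S+T_1}$. By stationarity, relabeling does not change their law. Hence $\hat\theta-\theta$ has the law of $e(S)$ computed on a single path $x_{2-n},\dots,x_N$, with $S$ uniform on $\mathcal S$ and independent of the path.

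By Markov's inequality, this path satisfies the hypothesis of Theorem 3.1 with probability at least $1-\varepsilon$. Let $\Omega$ be the event that it does and that $S\in\mathcal S'$. Then $\mathbb P(\Omega^c)\le\varepsilon+\varepsilon/(1-2\varepsilon)\le3\varepsilon$. For every $w\in\mathcal W$,

$$\mathbb E\big[e(S)^21_\Omega\big]\le\frac{(1+\varepsilon)\big\{(N+T_1)\,\mathbb E\,e_w(0)^2+\lambda\|w\|^2\big\}}{(1-2\varepsilon)N}.$$

Now $T_1\le\varepsilon N$ and $(1+\varepsilon)^2/(1-2\varepsilon)\le1+6\varepsilon$. The left side is at least $\mathrm{MSE}_{3\varepsilon}(\hat\theta)$, since trimming removes the largest errors. Minimizing over $w$ proves the first claim. Markov's inequality on $\Omega$ gives the second. $\square$

### B.2 Proof of Corollary 3.3

Call a coordinate of the observed increments *clean* if the treatment does not affect it. The GLS error is the residual of $\sum_sc_sx_{T_0+s,1}$ after projection on the clean coordinates. It is therefore independent of them.

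The difference $\hat\theta-\hat\theta_{\rm GLS}$ is unchanged when the other $d$ coordinates are shifted. So it is a function of $S$ and the clean coordinates. Hence

$$(\hat\theta-\theta)/\sqrt{V^*}=Z+W,$$

where $Z\sim\mathcal N(0,1)$ is independent of $W=(\hat\theta-\hat\theta_{\rm GLS})/\sqrt{V^*}$.

The function $\psi_M(y)=\mathbb E\min\{(Z+y)^2,M\}$ is even and nondecreasing in $|y|$. For fixed $M$ and $y>0$, Theorem 3.2 gives

$$\psi_M(0)+\big(\psi_M(y)-\psi_M(0)\big)\,\mathbb P(|W|>y)\le\mathbb E\,\psi_M(W)\le(1+6\varepsilon)V/V^*+3\varepsilon M\to1 .$$

As $M\to\infty$, we have $\psi_M(0)\to1$ and $\psi_M(y)\to1+y^2$. Thus $\mathbb P(|W|>y)\to0$. $\square$

*The short-memory case.* Fix $p$ and $m$, and let $\theta$ be the long-run effect. Suppose that the untreated levels form a fixed stationary process whose spectral density $\Sigma(\omega)/(2\pi)$ is continuous and positive definite. Let $T_1\to\infty$, $L/T_1\to\infty$ and $\lambda\le1/N$. Put $\sigma^2=1/(\Sigma(0)^{-1})_{11}$.

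Combine the series with coefficients $\sigma^2\Sigma(0)^{-1}(1,0,\dots,0)^\top$, and compare their means before adoption and after the carryover period. This gives $V\le(1+o(1))\sigma^2/T_1$.

Conversely, the weights of any linear unbiased estimator on the post-treatment levels of $Y$ sum to one. Cauchy–Schwarz in the frequency domain and Fejér's theorem give

$$1\le\frac{V^*}{2\pi}\int_{-\pi}^\pi\Big|\sum_{j=1}^{T_1}e^{\mathrm ij\omega}\Big|^2(\Sigma(\omega)^{-1})_{11}\,d\omega=(1+o(1))\frac{V^*T_1}{\sigma^2}.$$

Since $V\ge V^*$, it follows that $V/V^*\to1$.

### B.3 Proof of Theorem 3.4

The errors of Algorithm 1 at dates spaced $T_1$ apart, computed with a common $S$, form a stationary sequence $e_0,e_1,\dots$. Run the update forward on this sequence:

$$r_0=r_{\min},\qquad M_k=1\{r_k\le r_{\max},\ |e_k|>r_k\},\qquad r_{k+1}=r_k\exp\{\varepsilon(M_k-\alpha)\}.$$

The placebo outputs equal their errors. By stationarity, conditionally on $i^*=k$, the final pair of values $(\hat\theta-\theta,\,r)$ has the law of $(e_k,r_k)$.

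*Coverage.* The radius never exceeds $e^\varepsilon r_{\max}$. Hence

$$\sum_{k=0}^K(M_k-\alpha)=\frac1\varepsilon\log\frac{r_{K+1}}{r_0}\le1+\frac{\log(RN)}{\varepsilon}\le\frac{2\ell}{\varepsilon}.$$

The probability of non-coverage is $(K+1)^{-1}\sum_k\mathbb EM_k$. It is therefore at most $\alpha+2\ell T_1/(\varepsilon N)$, which is at most $\alpha+\varepsilon$ by (4).

*Length.* Fix $y\ge r_{\min}$ and put $\varphi_k=\max\{0,\log(r_k/y)-\varepsilon\}$, so that $\varphi_0=0$. We have the following bounds.

- If $r_k\le y$, then $\varphi_{k+1}=\varphi_k=0$.
- If $r_k>y$, then $\varphi_{k+1}-\varphi_k\le\varepsilon M_k\le\varepsilon1\{|e_k|>y\}$.
- If moreover $r_k>e^{2\varepsilon}y$, then $\varphi_{k+1}-\varphi_k=\varepsilon(M_k-\alpha)$.

Summing over $0\le k\le K$ and using $\varphi_{K+1}\ge0$,

$$\alpha\sum_k1\{r_k>e^{2\varepsilon}y\}\le\sum_k1\{|e_k|>y\}.$$

Taking expectations gives $\mathbb P(r>e^{2\varepsilon}y)\le\mathbb P(|\hat\theta-\theta|>y)/\alpha$.

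Every $w\in\mathcal W$ has $\|w\|\ge\|c\|$, so $\sqrt V\ge r_{\min}$. The filter whose only nonzero entries are those of $c$ gives

$$V\le\|c\|^2\big(d\,\mathbb E\|x_0\|^2+\lambda/N\big)\le R\,r_{\min}^2 .$$

For $y=u\sqrt V$ with $1\le u\le N$, we thus have $y\ge r_{\min}$ and $e^{2\varepsilon}y\le r_{\max}$. So $\hat r>e^{2\varepsilon}y$ if and only if $r>e^{2\varepsilon}y$. Theorem 3.2 completes the proof. $\square$

### B.4 Proof of Theorem 3.5

Each control will emit short pulses, one frequency band at a time. The response of the treated unit to a band cannot be learned before that band has appeared, and its first response looks like a treatment effect.

*Step 1: pulses.* Put

$$\kappa=\Big\lfloor\frac{d-1}{2\nu}\Big\rfloor+1,\qquad h=\nu(\kappa-1)\le\frac{d-1}2,\qquad B=\Big\lfloor\frac\kappa8\Big\rfloor+1 .$$

Then $\max\{1,d/(16\nu)\}\le B\le d$. For $0\le k<B$, let

$$\omega_k=4\pi k/\kappa\in[0,\pi/2],\qquad\psi_k(t)=\phi_{\kappa,\nu}(t)\cos(\omega_kt).$$

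Each $\psi_k$ is supported in $\{0,\dots,h\}$ and has $\|\psi_k\|_1\le1$. By (8), $|\hat\psi_k(\omega_k)|=|1+\hat\phi_{\kappa,\nu}(2\omega_k)|/2\ge1/4$. Hence $\|\psi_k\|_1\geq 1/4$, and

$$\|\psi_k\|_2^2\ge\frac1{16d}. \tag{17}$$

Also by (8), $|\hat\psi_k|\le2^{-\nu}$ outside the open arcs of radius $2\pi/\kappa$ around $\pm\omega_k$. These arcs are disjoint for different $k$. So for $k\ne k'$ and every $t$,

$$\Big|\sum_u\psi_k(u)\psi_{k'}(u+t)\Big|\le2^{-\nu}. \tag{18}$$

*Step 2: the process.* Let $\Pi=pBL$, so that $T_0+T_1\le\Pi\le pL^2$. For $1\le i\le p$, let $X_{it}$ be the sequence of period $\Pi$ that contains the pulse $\psi_k$ starting at date $((i-1)B+k)L$, for each $k$, and is zero elsewhere. Shift all these sequences by a common phase, uniform on $\{0,\dots,\Pi-1\}$. They are the increments of the predictions.

For $\beta\in\mathbb R^{pL}$, let the untreated increment of the outcome be

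$$\sum_{i=1}^p\sum_{u=0}^{L-1}\beta_{iu}X_{i,t-u}+\sigma\zeta_t,$$

where the $\zeta_t$ are i.i.d. standard normal and independent of the phase. All levels start at zero. For fixed $\beta$, the increments are strictly stationary.

Suppose that $\|\beta\|^2\le10pL$. A window of $L$ dates meets at most two pulses, so $\mathbb E\|x_0\|^2\le2\|\beta\|^2+2\le22pL$. Put $s^*=\lceil d/2\rceil$. The filter that subtracts the true regression from the outcome increment at date $T_0+s^*$ belongs to $\mathcal W$ and satisfies (a).

*Step 3: a direction that the data do not reveal.* Give $(\beta,\tau)$ a standard Gaussian prior, and reveal the phase to the estimator. The observed outcome increments are then $\mathbf A(\beta,\tau)+\sigma\zeta$ for a known matrix $\mathbf A$. The posterior is Gaussian with precision $I+\mathbf A^\top\mathbf A/\sigma^2$. By Cauchy–Schwarz, every nonzero direction $v=(\beta',\tau')$ satisfies

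$$\operatorname{Var}(\theta\mid\text{data})\ge\frac{(\tau'_{s^*})^2}{\|v\|^2+\|\mathbf Av\|^2/\sigma^2}. \tag{19}$$

Consider the last pulse that starts at or before $T_0+s^*$. Say that it is $\psi_k$ in control $i$, and that it starts at $T_0+s^*-o$. The offset $o$ is uniform on $\{0,\dots,L-1\}$, so $o\ge h$ with probability at least $3/4$. On this event define

$$\beta'_{iu}=\psi_k(o-u),\qquad\tau'_s=-\sum_u\psi_k(u)\,\psi_k(u+s-s^*),$$

and set $\beta'=0$ for the other controls. The first sequence is supported in $\{0,\dots,L-1\}$, and the second in $[s^*-h,s^*+h]\subseteq[1,d]$.

The response of $\beta'$ to this pulse is cancelled exactly by $\tau'$. Its responses to the periodic copies of this pulse fall outside the sample, because $T_0+T_1\le\Pi$. At each date it responds to at most one pulse, and by (18) its response to any other pulse is at most $2^{-\nu}$ in modulus. Hence

$$\|\mathbf Av\|^2/\sigma^2\le pL^24^{-\nu}/\sigma^2\le1/(16d).$$

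Moreover, $|\tau'_{s^*}|=\|\psi_k\|_2^2$, $\|\beta'\|=\|\psi_k\|_2$ and $\|\tau'\|\le\|\psi_k\|_1\|\psi_k\|_2\le\|\psi_k\|_2$. By (17) and (19), the posterior variance is at least $\|\psi_k\|_2^2/3\ge1/(49d)$.

*Step 4: conclusion.* A Gaussian variable lies within a quarter of its standard deviation of any given point with probability less than $1/5$. Under the prior, therefore,

$$\mathbb P\Big(|\tilde\theta-\theta|\ge\frac1{28\sqrt d}\Big)\ge\frac34\cdot\frac45=\frac35 .$$

By Markov's inequality, $\|\beta\|^2>10pL$ has probability at most $1/10$. So some $(\beta,\tau)$ with $\|\beta\|^2\le10pL$ satisfies (b). $\square$
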